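\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\AL}{\mathrm{AL}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\allowdisplaybreaks

\begin{document}

\title{Strong asymmetric Laplace approximation for stopped sums\\ over Markov chains with a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
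\maketitle

\vspace{-12mm}

\begin{abstract}
Let $W$ be a sum of bounded, or conditionally subexponential, increments of size $B$, driven by a stationary Markov chain with finite relaxation time $\tau$. The sum is stopped at a time $T$, such as a hitting time, that may depend on both the chain and the increments. The chain need not be reversible. We couple $W$ with a (possibly degenerate) asymmetric Laplace variable so that the difference has exponential tails on the scale $K=B\tau\log(2+\E[T]/\tau)$. If both tail scales of the approximating law exceed a large multiple of $K$, then the difference is almost surely bounded by a multiple of $K$, and the relative error in the tail probabilities is bounded uniformly over each half-line. Kolmogorov and Wasserstein bounds follow, and all constants are universal. The logarithm cannot be removed in general. For bounded increments it disappears if $\tau$ is replaced by the larger of the mixing times of the chain and its reversal. For constant increments it can simply be dropped, which extends the Aldous--Brown inequality for hitting times, up to constants, to non-reversible chains.
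\end{abstract}

\noindent{\bf Keywords:} asymmetric Laplace distribution; geometric random sum; hitting time; Markov additive process; strong approximation; rate of convergence

\noindent{\bf AMS 2020 Subject Classification:} Primary 60F05; 60J05; 62E17

\section{Introduction}\label{sec1}

In 1956, R\'enyi \cite{renyi} showed that a sum of a large geometric number of i.i.d.\ positive random variables with finite mean is approximately exponential. When the summands have finite variance and a small mean, the exponential law is replaced by the asymmetric Laplace law. For $a\in\mathbb{R}$ and $b\geq0$, we write $Z\sim\AL(0,a,b)$ if
\begin{equation}\label{cf}
\E[\e^{\ii tZ}]=\frac{1}{q(\ii t)},\qquad q(z)=1-az-\frac{b^2}{2}z^2,
\end{equation}
and we write $\AL(\mu,a,b)$ for the law of $\mu+Z$. Set
\begin{equation}\label{scales}
s=\sqrt{a^2+2b^2},\qquad s_\pm=\frac{s\pm a}{2}.
\end{equation}
Then $q(z)=(1-s_+z)(1+s_-z)$, so that $Z=_ds_+E_1-s_-E_2$ for independent standard exponential variables $E_1,E_2$. We call $s_+$ and $s_-$ the \emph{tail scales}. If $s>0$, then for $x\geq0$,
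\begin{equation}\label{tails}
\PP(Z>x)=\frac{s_+}{s}\e^{-x/s_+},\qquad \PP(Z<-x)=\frac{s_-}{s}\e^{-x/s_-},
\end{equation}
where a tail with scale zero vanishes. Allowing $b=0$ adds the exponential laws, their reflections and the point mass at zero to the family. See \cite{kkp01} for further properties. As usual, $\dK(W,Z)=\sup_x|\PP(W\leq x)-\PP(Z\leq x)|$ is the Kolmogorov distance, and the Wasserstein distance $\dW(W,Z)$ is the minimum of $\E|W-Z|$ over couplings. Throughout, $C$, $c$ and the constants implied by $O(\cdot)$ are positive and universal, and may change from line to line.

Error bounds for the symmetric Laplace approximation of geometric sums were obtained by Stein's method in \cite{pike,g21,s21}. Toda \cite{toda} proved a Lindeberg-type limit theorem in the asymmetric case. Daly, Gaunt and Sutcliffe \cite{dgs}, whose paper is our starting point, developed Stein's method for the asymmetric Laplace law in order to quantify that limit. Their motivation is a model in which small price changes accumulate until the market breaks down. In these results the summands are independent of one another and of the time of the breakdown. It is natural to ask what remains when both kinds of independence are given up, so that an evolving state governs the summands as well as the moment at which they stop.

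For constant summands, this is the classical problem of the exponential approximation of hitting times; see \cite{aldous,cf05,keller,pr11}. Aldous and Brown \cite{ab92} proved that, for a stationary reversible chain in continuous time, every hitting time $T$ is within Kolmogorov distance $t_{\mathrm{rel}}/\E[T]$ of an exponential law, where $t_{\mathrm{rel}}$ is the inverse spectral gap. They also showed that, with a suitable rate parameter, the relative error in the tail is of this order everywhere. For other summands, weak limit theorems for rare-event functionals of semi-Markov processes are given in \cite{silvestrov}. Beare and Toda \cite{bt22} determined the tail exponents of a stopped Markov additive process over a fixed finite chain. A quantitative Laplace approximation for a particular dependent model, branching random walk, appears in \cite{prr20}. We know of no counterpart of the Aldous--Brown inequality for summands of both signs.

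In this paper we prove such a counterpart. Consider a stationary Markov chain, on a general state space and not necessarily reversible, with relaxation time $\tau<\infty$ (defined in Section \ref{sec3.1}). Each transition produces an increment of absolute value at most $B$, and may also trigger the stopping time $T$. Let $W$ be the stopped sum, let $m$ and $\sigma^2$ be the mean and asymptotic variance of the increments, and set
\[
a=m\,\E[T],\qquad b^2=\sigma^2\,\E[T],\qquad K=B\tau\log\bigg(2+\frac{\E[T]}{\tau}\bigg).
\]
Our main result, Theorem \ref{main}, shows that for $Z\sim\AL(0,a,b)$, with no further assumption,
\begin{equation}\label{intro1}
\dK(W,Z)\leq\frac{CK}{\sqrt{a^2+2b^2}},\qquad \dW(W,Z)\leq CK.
\end{equation}
If $\min(s_+,s_-)\geq CK$, much more is true. There is then an asymmetric Laplace variable $\tilde Z$, whose tail scales are within $CK$ of those of $Z$, and a coupling such that
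\begin{equation}\label{intro2}
|W-\tilde Z|\leq CK\quad\text{almost surely}.
\end{equation}
The approximation therefore holds arbitrarily far into both tails. Nothing of this kind is possible for the normal approximation of a fixed number of bounded summands.

The theorem also covers conditionally subexponential increments, and it gives two cases in which the logarithm is not needed. It does require time-homogeneity and exponential moments, and its constants are not explicit. It thus does not address the non-identically distributed summands with few moments that are considered in \cite{dgs}.

In Section \ref{sec2}, we show that (\ref{intro1}) and (\ref{intro2}) follow from an approximate form of the Stein identity of \cite{dgs} for exponential test functions (Theorem \ref{crit}). The proof factors out the poles of the moment generating function and applies a weighted version of Esseen's smoothing argument. Dominant poles are used in related problems in \cite{bt22,cf05}, and the factorisation is in the spirit of mod-$\phi$ convergence \cite{fmn16}.

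In Section \ref{sec3}, we verify this condition for stopped sums. We use Nagaev's twisted operators \cite{nagaev}, the treatment of a rare event as a perturbation of an operator \cite{kl09,keller}, and the martingale decomposition of Gordin and Lif\v{s}ic \cite{gl78}. The main difficulty is uniformity. The stopping probability, the drift and the variance can each be arbitrarily small, so the error in each of their contributions must be controlled on the corresponding scale.

Section \ref{sec4} contains applications to hitting times and to geometric sums of dependent variables, followed by examples on the sharpness of the bounds.

\begin{remark}
We do not use the asymmetric equilibrium transformation of \cite{dgs}, because it does not exist for bounded variables with non-zero mean. (Proposition 3.2(ii) in the August 2025 version of \cite{dgs} therefore needs a further hypothesis.) Indeed, its existence for a variable $Y$ with mean $a$ and variance greater than $a^2$ forces $\E[f(Y)-f(0)-af'(Y)]\geq0$ whenever $f''\geq0$. Suppose that $a>0$ and that $Y$ has finite essential supremum $y$. Take $f(x)=((x-w)^+)^2$ with $\max(0,y-a)<w<y$. The expectation is then $\E[(Y-w)^+((Y-w)^+-2a)]<0$. The case $a<0$ follows by reflection.
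\end{remark}

\section{A criterion for asymmetric Laplace approximation}\label{sec2}

The Stein characterisation in \cite[Lemma 2.1]{dgs}, applied to the function $x\mapsto\e^{zx}$ with $z$ imaginary, reads $q(z)\E[\e^{zZ}]=1$. We ask for this identity to hold after an analytic perturbation of $q$.

\begin{definition}\label{defC}
Let $a\in\mathbb{R}$, $b\geq0$ and $K>0$. A random variable $W$ satisfies \emph{condition $\mathcal{C}(a,b,K)$} if there is an analytic function $G$ on the disc $|z|<1/K$ such that $G(\ii t)\E[\e^{\ii tW}]=1$ for real $|t|<1/K$, and
\begin{equation}\label{cond}
|G(z)-q(z)|\leq K|z|\bigg(1+|a||z|+\frac{b^2}{2}|z|^2\bigg),\qquad |z|<1/K.
\end{equation}
\end{definition}

The condition becomes weaker as $K$ increases. It involves only low frequencies, so it does not exclude lattice variables.

\begin{theorem}\label{crit}
There is a universal constant $C_0$ with the following property. Suppose that $W$ satisfies $\mathcal{C}(a,b,K)$, let $Z\sim\AL(0,a,b)$, and let $s,s_\pm$ be as in (\ref{scales}).

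\medskip
\noindent(i) We have $\dK(W,Z)\leq C_0K/s$ and $\dW(W,Z)\leq C_0K$.

\medskip
\noindent(ii) There are $\tilde s_\pm\geq0$, with $|\tilde s_\pm-s_\pm|\leq C_0K$ and with $\tilde s_\pm=0$ if $s_\pm=0$, and a coupling of $W$ with $\tilde Z=_d\tilde s_+E_1-\tilde s_-E_2$, such that
\[
\PP(|W-\tilde Z|>x)\leq C_0\e^{-x/(C_0K)},\qquad x\geq0.
\]
(iii) If $s_+\geq C_0K$, then, for the same $\tilde Z$ and the same coupling,
\[
\sup_{x\geq0}\bigg|\frac{\PP(W>x)}{\PP(\tilde Z>x)}-1\bigg|\leq\frac{C_0K}{s_+}\qquad\text{and}\qquad|W^+-\tilde Z^+|\leq C_0K\quad\text{a.s.}
\]
If $s_-\geq C_0K$, the same holds with $-W,-\tilde Z,s_-$ in place of $W,\tilde Z,s_+$. If both conditions hold, then $|W-\tilde Z|\leq2C_0K$ almost surely.
\end{theorem}

Replacing $W$ by $W/K$, we assume for the rest of this section that $W$ satisfies $\mathcal{C}(a,b,1)$. The proof rests on two lemmas, in which no attempt is made to optimise the numerical constants.

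\begin{lemma}\label{factor}
There are $\rho\in\{10^{-6},10^{-12},10^{-18}\}$ and $\tilde s_\pm\geq0$ such that, for each sign, either
\[
\tilde s_\pm=0\ \text{ and }\ s_\pm\leq10^{15},\qquad\text{or}\qquad\rho\tilde s_\pm\geq900\ \text{ and }\ |\tilde s_\pm-s_\pm|<3.
\]
Moreover, with $\tilde q(z)=(1-\tilde s_+z)(1+\tilde s_-z)$,
\[
\E[\e^{\ii tW}]=V(\ii t)/\tilde q(\ii t),\qquad|t|\leq\rho,
\]
where $V$ is analytic on the closed disc $|z|\leq\rho$ and satisfies $V(0)=1$ and $|V|\leq2$ there.
\end{lemma}

Let $\tilde s=\tilde s_++\tilde s_-$. Put $\eta_\pm=1/\tilde s_\pm$ if $\tilde s_\pm>0$, and $\eta_\pm=\rho/900$ otherwise. In either case, $\eta_\pm\leq\rho/900$.

\begin{lemma}\label{smooth}
If $\tilde s=0$, then $\E[\e^{\rho|W|/1000}]\leq4$. If $\tilde s>0$, then for a universal constant $C_1$,
\begin{equation}\label{weighted}
|\PP(W>x)-\PP(\tilde Z>x)|\leq\frac{C_1}{\tilde s}\min\big(\e^{-\eta_+x},\e^{\eta_-x}\big),\qquad x\in\mathbb{R}.
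\end{equation}
\end{lemma}

\noindent\emph{Proof of Lemma \ref{factor}.}
Let $q^*(t)=(1+s_+t)(1+s_-t)$. By (\ref{cond}),
\begin{equation}\label{cond2}
|G(z)-q(z)|\leq|z|\,q^*(|z|),\qquad|z|<1.
\end{equation}
For at least one of the three values of $\rho$, neither $\rho s_+$ nor $\rho s_-$ lies in $(10^{-3},10^3)$. Fix such a value. Call a sign \emph{large} if the corresponding $\rho s_\pm$ is at least $10^3$, and \emph{small} otherwise. On $|z|=\rho$ we have
\[
|q(z)|\geq0.99\,q^*(\rho),\qquad|G(z)-q(z)|\leq10^{-6}q^*(\rho).
\]
By Rouch\'e's theorem, the number of zeros of $G$ in $|z|\leq\rho$, with multiplicity, equals the number of large signs.

The function $G$ is real on the real axis, because $G(-\ii t)=\overline{G(\ii t)}$. Suppose that $+$ is large. For $t=s_+\pm3$ we have $q(1/t)=\pm(3/t)(1+s_-/t)$. Since $1+s_+/t<3$, inequality (\ref{cond2}) shows that $G(1/t)$ has the same sign as $q(1/t)$. Hence $G(1/\tilde s_+)=0$ for some $\tilde s_+$ with $|\tilde s_+-s_+|<3$, and then $\rho\tilde s_+\geq900$. If $-$ is large, we find a zero $-1/\tilde s_-$ in the same way. For a small sign we put $\tilde s_\pm=0$, and note that $s_\pm\leq10^{-3}/\rho\leq10^{15}$.

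We have now accounted for all zeros of $G$ in the closed disc, so $V=\tilde q/G$ is analytic there, and $V(0)=1$. On $|z|=\rho$ we have $|\tilde q|\leq1.01\,q^*(\rho)$ and $|G|\geq0.98\,q^*(\rho)$. The maximum principle gives $|V|\leq2$. \qed

\bigskip

\noindent\emph{Proof of Lemma \ref{smooth}.}
We use the following classical fact \cite[Theorem 7.1.1]{lukacs}. If a characteristic function is analytic at the origin, then the moment generating function is finite on an open interval around zero, and the finite endpoints of the largest such interval are singularities of it. Now $V/\tilde q$ is analytic on the convex set
\[
\{z:\ |z|<\rho,\ -\eta_-<\operatorname{Re}z<\eta_+\}.
\]
It follows that $\E[\e^{zW}]$ exists and equals $V(z)/\tilde q(z)$ on this set. If $\tilde s=0$, taking $z=\pm\rho/1000$ proves the claim.

Suppose that $\tilde s>0$. Fix $\eta\in(-\eta_-,\eta_+)$ and let
\[
\Delta(x)=\e^{\eta x}\big(\PP(W>x)-\PP(\tilde Z>x)\big).
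\]
This function is bounded and integrable, by the exponential moments just obtained. Let $V_1(z)=(V(z)-1)/z$. For $|t|\leq\rho/2$ and $z=\eta+\ii t$, Fubini's theorem gives
\begin{equation}\label{ft}
\int_{\mathbb{R}}\e^{\ii tx}\Delta(x)\dd x=\frac{\E[\e^{zW}]-\E[\e^{z\tilde Z}]}{z}
=\frac{V_1(z)}{\tilde s}\bigg(\frac{\tilde s_+}{1-\tilde s_+z}+\frac{\tilde s_-}{1+\tilde s_-z}\bigg).
\end{equation}
By Cauchy's estimates, $V_1$ and $V_1'$ are $O(1)$ on $|z|\leq2\rho/3$. Thus, if $\tilde s_+>0$,
\[
\frac{\tilde s_+V_1(z)}{1-\tilde s_+z}=\frac{V_1(\eta_+)}{\eta_+-z}+O(1).
\]
Here $1/(\eta_+-z)$ is the Fourier transform of $\e^{-(\eta_+-\eta)x}\I(x>0)$, a function bounded by $1$. If $\tilde s_->0$, the other term in (\ref{ft}) is treated in the same way, using $\e^{(\eta_-+\eta)x}\I(x<0)$.

Let $\kappa(y)=2(1-\cos(\rho y/2))/(\pi\rho y^2)$ be the Fej\'er density, whose Fourier transform vanishes for $|t|\geq\rho/2$. Fourier inversion and the above decomposition give
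\begin{equation}\label{conv}
\sup_x|(\Delta*\kappa)(x)|\leq C/\tilde s.
\end{equation}

It remains to remove the smoothing. Let $h=30/\rho$. Then $\int_{|y|>h}\kappa(y)\dd y\leq0.1$, and $|\eta y|\leq1/15$ for $|y|\leq2h$. By (\ref{tails}), the density of $\tilde Z$ at any point $x$ is at most $\e^{-\eta x}/\tilde s$. Since $\PP(W>x)$ is non-increasing, for $0\leq y\leq2h$ we get
\[
\Delta(x-y)\geq\e^{-\eta y}\Delta(x)-C/\tilde s,\qquad\Delta(x+y)\leq\e^{\eta y}\Delta(x)+C/\tilde s.
\]
Write $\Delta^*=\sup_x|\Delta(x)|$. If $\Delta(x)\geq0$, the first inequality gives
\[
(\Delta*\kappa)(x-h)\geq0.81\,\Delta(x)-0.1\,\Delta^*-C/\tilde s.
\]
If $\Delta(x)<0$, the second gives the same lower bound for $-(\Delta*\kappa)(x+h)$, with $|\Delta(x)|$ in place of $\Delta(x)$. Taking the supremum over $x$ and using (\ref{conv}), we obtain $\Delta^*\leq C/\tilde s$, uniformly in $\eta$. Letting $\eta\uparrow\eta_+$ and $\eta\downarrow-\eta_-$ proves (\ref{weighted}). \qed

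\bigskip

\noindent\emph{Proof of Theorem \ref{crit}.}
Take $\tilde s_\pm$ from Lemma \ref{factor}. Couple $W$ and $\tilde Z$ by applying their quantile functions to the same uniform variable.

\medskip
\noindent(ii) and (iii). If $\tilde s=0$, then (ii) follows from Lemma \ref{smooth} and Markov's inequality, and (iii) is vacuous for $C_0>10^{15}$. So suppose that $\tilde s>0$, in which case $\tilde s\geq1$.

Assume first that $\tilde s_+\geq2C_1$. By (\ref{tails}) and (\ref{weighted}),
\[
\bigg|\frac{\PP(W>x)}{\PP(\tilde Z>x)}-1\bigg|\leq\frac{C_1}{\tilde s_+}\leq\frac12,\qquad x\geq0.
\]
The ratio therefore lies between $\e^{-2C_1/\tilde s_+}$ and $\e^{2C_1/\tilde s_+}$. Consequently, for $x\geq0$,
\[
\PP(\tilde Z>x+2C_1)\leq\PP(W>x),\qquad\PP(W>x+2C_1)\leq\PP(\tilde Z>x).
\]
Under the quantile coupling these inequalities become inclusions of events, so $|W^+-\tilde Z^+|\leq2C_1$. For large $C_0$, the condition $s_+\geq C_0$ implies $\tilde s_+\geq\max(2C_1,s_+/2)$. This proves (iii) for the upper tail.

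If instead $\tilde s_+<2C_1$, then $\eta_+\geq c$, and (\ref{tails}) and (\ref{weighted}) give $\PP(W>x)+\PP(\tilde Z>x)\leq C\e^{-cx}$ for $x\geq0$. In both cases, therefore, $\PP(|W^+-\tilde Z^+|>x)\leq C\e^{-cx}$. The lower tail is handled in the same way, after taking left limits in (\ref{weighted}). Adding the positive and negative parts proves (ii) and the rest of (iii).

\medskip
\noindent(i) Using the same $E_1,E_2$ for $Z$ and $\tilde Z$ gives $\dW(Z,\tilde Z)\leq C$, and (ii) gives $\dW(W,\tilde Z)\leq C$. For the Kolmogorov bound we may assume that $s$ exceeds a large constant, so that $\tilde s\geq s/2$. Then $\dK(W,\tilde Z)\leq C/s$ by (\ref{weighted}). The partial derivatives of the expressions in (\ref{tails}) with respect to $s_+$ and $s_-$ are bounded in absolute value by $2/(s_++s_-)$. Hence $\dK(Z,\tilde Z)\leq C/s$, and the triangle inequality completes the proof. \qed

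\section{Stopped Markov sums}\label{sec3}

In Section \ref{sec3.1} we define the sums to which our bounds apply. In Section \ref{sec3.2} we verify the condition of Definition \ref{defC} for chains that almost mix in one step. In Section \ref{sec3.3} we reduce the general case to this one.

\subsection{Definition and basic properties}\label{sec3.1}

\begin{definition}\label{defS}
Let $S$ be a standard Borel space, and fix a probability kernel from $S$ to $S\times\mathbb{R}^2\times\{0,1\}$. For $n\geq1$, given the past, draw $(X_n,Y_n,Y_n',J_n)$ from this kernel at the point $X_{n-1}$. Suppose that the law $\pi$ of $X_0$ is stationary for the Markov chain $(X_n)$, and that $\varepsilon=\PP(J_1=1)>0$. Let $T=\inf\{n\geq1:J_n=1\}$. We call
\[
W=Y_1+\cdots+Y_{T-1}+Y_T'
\]
a \emph{stopped Markov sum}. We write $M=\E[T]$, $m=\E[Y_1]$ and $Y^*=\max(|Y_1|,|Y_1'|)$.
\end{definition}

The choice $J_n=\I(X_n\in A)$ makes $T$ a hitting time, while independent coin tosses $J_n$ make it geometric. Usually $Y_n'=Y_n$. We allow a different last increment so that the class is closed under grouping steps into blocks.

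Let $P$ be the transition operator of $(X_n)$, and let $\Pi h$ be the constant function $\pi(h)=\int h\dd\pi$. We use $\|\cdot\|_r$ both for the norm of complex $L^r(\pi)$ and for the corresponding operator norm. With $\bar P_n=n^{-1}\sum_{i=1}^nP^i$, define
\begin{align*}
\tau&=\inf\{n\geq1:\|\bar P_n-\Pi\|_2\leq1/2\},\\
t_*&=\inf\{n\geq1:\|\bar P_n-\Pi\|_1\leq1/2\text{ and }\|\bar P_n-\Pi\|_\infty\leq1/2\}.
\end{align*}
We call $\tau$ the \emph{relaxation time}. The Riesz--Thorin theorem gives $\tau\leq t_*$.

\begin{remark}\label{gap}
Let $\gamma$ be the largest constant such that $\|(I-P)h\|_2\geq\gamma\|h\|_2$ whenever $\pi(h)=0$. This is the usual spectral gap for a reversible chain, and the spectral gap of Chatterjee \cite{chatterjee} in general. Since $\|(I-P)\bar P_n\|_2\leq2/n$, we have $\tau\leq\lceil4/\gamma\rceil$. Periodic chains are allowed.

Also, $\|P^n-\Pi\|_\infty$ is at most twice the worst-case total variation distance to $\pi$ after $n$ steps, and $\|P^n-\Pi\|_1$ is the same norm for the reversed chain. Hence $t_*$ is at most a constant times the larger of the total variation mixing times of the chain and of its reversal.
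\end{remark}

Let $\E_x$ denote expectation given $X_0=x$, and let $Qh(x)=\E_x[(1-J_1)h(X_1)]$. From now on, $\delta=1/20$.

\begin{lemma}\label{basic}
(i) Suppose that $\tau<\infty$ and $\E[Y_1^2]<\infty$. Then the equation $g(x)-Pg(x)=\E_x[Y_1]-m$ has a unique solution $g\in L^2(\pi)$ with $\pi(g)=0$, and
\begin{equation}\label{sigma}
\sigma^2:=\lim_{n\to\infty}\frac{\Var(Y_1+\cdots+Y_n)}{n}=\E\big[(Y_1-m+g(X_1)-g(X_0))^2\big].
\end{equation}
(ii) We always have $M\geq1/(2\varepsilon)$.

\medskip
\noindent(iii) If $\|P-\Pi\|_2\leq\delta$, then $\|Q^n\|_2\leq1/2$ for some $n\leq19/\varepsilon$, and $M\leq38/\varepsilon$.
\end{lemma}

\begin{proof}
(i) On mean-zero functions, $I-\bar P_\tau$ is invertible. It is the product of $I-P$ and a polynomial in $P$, so $I-P$ is invertible there too. The variables $Y_n-m+g(X_n)-g(X_{n-1})$ are stationary martingale differences. The sum of the first $n$ of them differs from $Y_1+\cdots+Y_n-nm$ by a term that is bounded in $L^2$. This gives (\ref{sigma}).

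\medskip
\noindent(ii) Sum the union bound $\PP(T>n)\geq(1-n\varepsilon)^+$ over $n\geq0$.

\medskip
\noindent(iii) Both $\E[J_1\,|\,X_0]$ and $\E[J_1\,|\,X_1]$ have $L^2$ norm at most $\sqrt{\varepsilon}$. The Markov property then gives $|\mathrm{Cov}(J_1,J_{1+i})|\leq\delta^{i-1}\varepsilon$ for $i\geq1$. Thus $\Var(J_1+\cdots+J_k)\leq4k\varepsilon$, and Chebyshev's inequality gives $\PP(T>k)\leq1/4$ for $k=\lceil16/\varepsilon\rceil$. Since $0\leq Q\leq P$ as kernels,
\[
\|Q^{k+2}\|_2\leq\|PQ^kP\|_2\leq\|\Pi Q^k\Pi\|_2+2\delta=\PP(T>k)+2\delta\leq1/2.
\]
Finally, $M=\sum_{i\geq0}\pi(Q^i1)\leq2(k+2)\leq38/\varepsilon$.
\end{proof}

\subsection{Rapidly mixing chains}\label{sec3.2}

\begin{proposition}\label{fast}
Let $W$ be a stopped Markov sum. Let $r\in[2,\infty]$ have conjugate exponent $r'$, and suppose that $\|P-\Pi\|_r\leq\delta$ and $\|P-\Pi\|_{r'}\leq\delta$. Assume also one of the following.

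\medskip
\noindent\emph{(H1)} $r\geq\log(1/\varepsilon)$ and $\E[\e^{rY^*}\,|\,X_0,X_1,J_1]\leq\e^r$. For $r=\infty$, the latter means $Y^*\leq1$.

\medskip
\noindent\emph{(H2)} $r=2$ and $Y^*\leq1$, and $Y_1$ is independent of $X_0$ and is also independent of $X_1$.

\medskip
\noindent Then $\sigma^2\leq C$, and $W$ satisfies $\mathcal{C}(a,b,C)$ with $a=mM$ and $b^2=\sigma^2M$.
\end{proposition}

\begin{proof}
By interpolation, $\|P-\Pi\|_2\leq\delta$, so Lemma \ref{basic} gives $1/2\leq\varepsilon M\leq38$. Jensen's inequality gives
\begin{equation}\label{expmom}
\E[\e^{Y^*}\,|\,X_0,X_1,J_1]\leq\e.
\end{equation}
In particular, $y(x)=\E_x[Y_1]$ and $m$ are bounded by $1$. The function $g=\sum_{n\geq0}(P-\Pi)^n(y-m)$ therefore satisfies $\|g\|_r\leq3$, and $\sigma^2\leq C$ by (\ref{sigma}).

For $|z|\leq1/2$, define
\begin{gather*}
P_zh(x)=\E_x[\e^{zY_1}h(X_1)],\qquad D_zh(x)=\E_x[J_1\e^{zY_1}h(X_1)],\\
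Q_z=P_z-D_z,\qquad j_z(x)=\E_x[J_1\e^{zY_1'}].
\end{gather*}
Then $Q_0=Q$, $\pi(j_0)=\varepsilon$ and $|j_z|\leq\e j_0$. By (\ref{expmom}), the Taylor coefficients in $z$ of each of the three operators have norm at most $\e$ on every Lebesgue space. They are thus analytic in $z$, and $Q_z-Q_0$ has norm at most $6|z|$.

\medskip
\noindent\emph{Step 1: the case $\varepsilon>\delta^2$.} By Lemma \ref{basic}(iii), there is $n\leq C$ such that $\|Q_z^n\|_2\leq3/4$ for $|z|\leq c$. For real $z$ in this range, $\E[\e^{zW}]=\sum_{i\geq0}\pi(Q_z^ij_z)\leq C$. Hence $G(z)=1/\E[\e^{zW}]$ is analytic and equal to $1+O(|z|)$ on a disc of universal radius. As $|a|+b^2\leq C$, the conclusion follows. From now on we assume that $\varepsilon\leq\delta^2$ and $|z|\leq\delta/6$.

\medskip
\noindent\emph{Step 2: a resolvent.} H\"older's inequality gives
\begin{equation}\label{holder}
|\pi(D_0h)|=|\E[J_1h(X_1)]|\leq\varepsilon^{1/r'}\|h\|_r.
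\end{equation}
Also $\|j_0\|_{r'}\leq\varepsilon^{1/r'}\leq\delta$. Since $0\leq D_0\leq P$ as kernels,
\[
\|D_0^2\|_r\leq\|PD_0\|_r\leq\delta+\|\Pi D_0\|_r\leq2\delta,\qquad
\|D_0^2\|_{r'}\leq\|D_0P\|_{r'}\leq\delta+\|D_0\Pi\|_{r'}\leq2\delta.
\]
Let $F_z=Q_z-\Pi=-D_0+(P-\Pi)+(Q_z-Q_0)$. On $L^r$ and $L^{r'}$, and hence on $L^2$, we have
\[
\|F_z\|\leq1+2\delta,\qquad\|F_z^2\|\leq6\delta+4\delta^2\leq1/2.
\]
Therefore $R_z=(I-F_z)^{-1}=\sum_{n\geq0}F_z^n$ is analytic in $z$ and has norm at most $5$ on these three spaces.

Let $\ell_z(h)=\pi(R_zh)$. The key estimate is
\begin{equation}\label{key}
|\ell_z(h)|\leq C\big(\|h\|_1+\varepsilon\|h\|_\infty\big).
\end{equation}
To prove it, we may take $\|h\|_\infty=1$. Under (H1), we have $\varepsilon^{-1/r}\leq\e$, so
\[
|\ell_z(h)|\leq5\|h\|_{r'}\leq5(\|h\|_1+\varepsilon)^{1-1/r}\leq5\e(\|h\|_1+\varepsilon).
\]
Under (H2), we have $\pi P_z=\chi(z)\pi$, where $\chi(z)=\E[\e^{zY_1}]$ satisfies $|\chi(z)-1|\leq\delta$. Applying $\pi$ to the identity $R_z=I+F_zR_z$ gives
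\[
(2-\chi(z))\,\ell_z(h)=\pi(h)-\pi(D_zR_zh).
\]
By the Cauchy--Schwarz inequality, the last term is at most $C\sqrt{\varepsilon}\|h\|_2\leq C\sqrt{\varepsilon\|h\|_1}$ in modulus. This proves (\ref{key}) in both cases.

\medskip
\noindent\emph{Step 3: a formula for the characteristic function.} Let $\Lambda(z)=1-\ell_z(1)$. Since $R_z(I-Q_z)=I-R_z\Pi$,
\begin{equation}\label{ident}
\ell_z\big((I-Q_z)h\big)=\Lambda(z)\pi(h),\qquad h\in L^2(\pi).
\end{equation}
For imaginary $z$, the function $u_z(x)=\E_x[\e^{zW}]$ satisfies $(I-Q_z)u_z=j_z$. Hence
\begin{equation}\label{formula}
\Lambda(z)\,\E[\e^{zW}]=\ell_z(j_z)\qquad\text{for imaginary }z.
\end{equation}
The function $h(x)=\E_x[T]=\sum_{i\geq0}Q^i1(x)$ lies in $L^2(\pi)$ by Lemma \ref{basic}(iii), and $(I-Q)h=1$. So (\ref{ident}) gives $\ell_0(1)=\Lambda(0)M$. Together with (\ref{formula}) at $z=0$, this yields
\begin{equation}\label{atzero}
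\Lambda(0)=\ell_0(j_0)=\frac{1}{1+M},\qquad\ell_0(1)=\frac{M}{1+M}.
\end{equation}

\noindent\emph{Step 4: a test function.} We shall compute $\Lambda$ by inserting an approximate eigenfunction of $P_z$ into (\ref{ident}). Let $g_0$ be $g$ truncated to the interval $[-L,L]$, where $L=3\e^2$. Under (H1) with $r<\infty$,
\[
\|g-g_0\|_2^2\leq L^{2-r}\|g\|_r^r\leq L^2\e^{-2r}\leq L^2\varepsilon^2.
\]
If $r=\infty$ then $g_0=g$, and under (H2) both functions vanish. Put
\[
\xi=Y_1-m+g_0(X_1)-g_0(X_0),\qquad d(x)=\E_x[\xi]=(I-P)(g-g_0)(x).
\]
Then $|\xi|\leq|Y_1|+C$. The bound on $g-g_0$ and (\ref{sigma}) give
\begin{equation}\label{dbound}
\|d\|_\infty\leq C,\qquad\|d\|_1\leq C\varepsilon,\qquad\E[\xi^2]=\sigma^2+O(\varepsilon).
\end{equation}
By Taylor's formula,
\[
\E_x[\e^{z\xi}]=1+zd(x)+z^2w_z(x),\qquad w_z(x)=\E_x\bigg[\xi^2\int_0^1(1-t)\e^{tz\xi}\dd t\bigg].
\]
On the event $|Y_1|\leq3$ we have $\xi^2\e^{|z\xi|}\leq C\xi^2$, and on its complement $\xi^2\e^{|z\xi|}\leq C\e^{|Y_1|}$. The complement is null unless (H1) holds with $r<\infty$, and then
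\[
\E\big[\e^{|Y_1|}\I(|Y_1|>3)\big]\leq\e^{-3(r-1)}\e^r\leq C\varepsilon.
\]
Using also (\ref{expmom}), we obtain
\begin{equation}\label{wbound}
\|w_z\|_\infty\leq C,\qquad\|w_z\|_1\leq C(\sigma^2+\varepsilon).
\end{equation}
Next, $\pi(w_0)=\E[\xi^2]/2$, and we claim that
\begin{equation}\label{wzero}
\ell_0(w_0)=\sigma^2/2+O(\varepsilon).
\end{equation}
Indeed, $\pi F_0=-\pi D_0$, so $\ell_0(w_0)-\pi(w_0)=-\pi(D_0R_0w_0)$. Under (H1) this is $O(\varepsilon^{1/r'})=O(\varepsilon)$, by (\ref{holder}). Under (H2) the function $w_0$ is constant, and the claim follows from (\ref{atzero}).

\medskip
\noindent\emph{Step 5: the expansion.} Let $v_z=\e^{zg_0}$, so that $\|v_z\|_\infty\leq C$ and $P_zv_z=\e^{zm}v_z(1+zd+z^2w_z)$. By (\ref{ident}),
\begin{equation}\label{four}
\Lambda(z)\pi(v_z)=\ell_z(D_zv_z)-(\e^{zm}-1)\ell_z(v_z)-z\e^{zm}\ell_z(v_zd)-z^2\e^{zm}\ell_z(v_zw_z).
\end{equation}
All the functions of $z$ appearing here are analytic, and $|D_zv_z|\leq Cj_0$. By (\ref{key}), (\ref{dbound}) and (\ref{wbound}), uniformly on $|z|\leq\delta/6$,
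\[
\ell_z(D_zv_z)=O(\varepsilon),\quad\ell_z(v_z)=O(1),\quad\ell_z(v_zd)=O(\varepsilon),\quad\ell_z(v_zw_z)=O(\sigma^2+\varepsilon).
\]
The Schwarz lemma, with the values at zero from (\ref{atzero}) and (\ref{wzero}), now gives
\begin{gather*}
\ell_z(D_zv_z)=\frac{1}{1+M}+O(\varepsilon|z|),\qquad\ell_z(v_z)=\frac{M}{1+M}+O(|z|),\\
\e^{zm}\ell_z(v_zw_z)=\frac{\sigma^2}{2}+O(\varepsilon+\sigma^2|z|).
\end{gather*}
We substitute these into (\ref{four}), use $\e^{zm}-1=zm(1+O(|z|))$, and multiply by $1+M$. Since $M\geq1$, $\varepsilon M\leq38$ and $\sigma^2\leq C$, the result is
\begin{equation}\label{numer}
(1+M)\Lambda(z)\pi(v_z)=q(z)+O\big(|z|(1+|a||z|+b^2|z|^2)\big).
\end{equation}
In the same way, (\ref{key}) gives $\ell_z(j_z)=O(\varepsilon)$, and so
\begin{equation}\label{denom}
(1+M)\ell_z(j_z)\pi(v_z)=1+O(|z|).
\end{equation}
On a disc of universal radius, the right-hand side of (\ref{denom}) is within $1/2$ of $1$. There $G(z)=\Lambda(z)/\ell_z(j_z)$ is analytic, and it is the quotient of (\ref{numer}) by (\ref{denom}). It therefore satisfies (\ref{cond}) with a universal value of $K$. Finally, $G(\ii t)\E[\e^{\ii tW}]=1$ by (\ref{formula}).
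\end{proof}

\subsection{General bounds}\label{sec3.3}

We can now state and prove our main result.

\begin{theorem}\label{main}
Let $W$ be a stopped Markov sum with $\tau<\infty$, and let $B>0$. Suppose that one of the following holds, and define $K$ accordingly.

\medskip
\noindent\emph{(A)} $\E[\e^{Y^*/B}\,|\,X_0,X_1,J_1]\leq\e$, as is the case if $Y^*\leq B$. Put $K=B\tau\log(2+M/\tau)$.

\medskip
\noindent\emph{(B)} $Y^*\leq B$ and $t_*<\infty$. Put $K=Bt_*$.

\medskip
\noindent\emph{(C)} $Y^*\leq B$, and $Y_1$ is independent of $X_0$ and is also independent of $X_1$. Put $K=B\tau$.

\medskip
\noindent Then $M<\infty$. Let $a=mM$ and $b^2=\sigma^2M$, let $Z\sim\AL(0,a,b)$, and let $s_\pm$ be as in (\ref{scales}). The following hold with a universal constant $C$.

\medskip
\noindent(i) We have
\[
\dK(W,Z)\leq\frac{CK}{\sqrt{a^2+2b^2}},\qquad\dW(W,Z)\leq CK.
\]
(ii) There are $\tilde s_\pm\geq0$, with $|\tilde s_\pm-s_\pm|\leq CK$ and with $\tilde s_\pm=0$ if $s_\pm=0$, and a coupling of $W$ with $\tilde Z=_d\tilde s_+E_1-\tilde s_-E_2$, such that $\PP(|W-\tilde Z|>x)\leq C\e^{-x/(CK)}$ for all $x\geq0$.

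\medskip
\noindent(iii) For each sign for which $s_\pm\geq CK$,
\[
\sup_{x\geq0}\bigg|\frac{\PP(\pm W>x)}{\PP(\pm\tilde Z>x)}-1\bigg|\leq\frac{CK}{s_\pm}.
\]
If $\min(s_+,s_-)\geq CK$, then $|W-\tilde Z|\leq CK$ almost surely.
\end{theorem}

\begin{proof}
By Theorem \ref{crit}, it suffices to prove that $W$ satisfies $\mathcal{C}(a,b,CK)$.

\medskip
\noindent\emph{Blocking.} Let $t=\tau$ in cases (A) and (C), and $t=t_*$ in case (B). For an integer $k\geq5$, let $L_1,L_2,\ldots$ be i.i.d.\ and independent of everything else, each being the sum of $k$ independent uniform variables on $\{1,\ldots,t\}$. Thus $L_1\leq kt$ and $\E[L_1]\geq kt/2$. Cut the positive integers into consecutive blocks of lengths $L_1,L_2,\ldots$.

Let $\hat X_0=X_0$, and let $\hat X_n$ be the state at the end of block $n$. Let $\hat Y_n$ be the sum of the $Y_i$ over that block, and $\hat J_n$ the maximum of the $J_i$. If $\hat J_n=1$, let $i$ be the first index in the block with $J_i=1$, and let $\hat Y_n'$ be $Y_i'$ plus the increments in the block before $i$. Otherwise let $\hat Y_n'=0$. These variables represent the same $W$ as a stopped Markov sum. We put hats on the associated quantities. The new transition operator satisfies
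\[
\hat P-\Pi=(\bar P_t-\Pi)^k.
\]
In particular, $\|\hat P-\Pi\|_2\leq2^{-k}\leq\delta$, so $\hat M<\infty$ by Lemma \ref{basic}(iii). We have $T\leq L_1+\cdots+L_{\hat T}\leq T+kt$, and $L_n$ is independent of the event $\{\hat T\geq n\}$. Wald's identity gives
\begin{equation}\label{wald}
M\leq\hat M\,\E[L_1]\leq M+kt.
\end{equation}
Hence $M<\infty$. By Lemma \ref{basic}(ii), we also get $1/\hat\varepsilon\leq2\hat M\leq4+2M/t$.

\medskip
\noindent\emph{Choice of $k$.} Let $\hat B=Bkt$. We check that Proposition \ref{fast} applies to the blocked representation of $W/\hat B$.

In case (A), take $r=\lceil\log(4+2M/\tau)\rceil$ and $k=3r$. Then $r\geq\max(2,\log(1/\hat\varepsilon))$. The operator $\hat P-\Pi$ has norm at most $2$ on $L^1$ and $L^\infty$, and at most $2^{-k}$ on $L^2$. By the Riesz--Thorin theorem, its norms on $L^r$ and $L^{r'}$ are at most $2\cdot2^{-2k/r}\leq\delta$. Given the block lengths and all the $X_i$ and $J_i$, the pairs $(Y_i,Y_i')$ are independent, and the law of the $i$th pair depends only on $(X_{i-1},X_i,J_i)$. Therefore
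\[
\E\big[\e^{kt\hat Y^*/\hat B}\,\big|\,\hat X_0,\hat X_1,\hat J_1\big]\leq\e^{kt}.
\]
As $r\leq kt$, Jensen's inequality gives (H1).

In case (B), take $k=5$ and $r=\infty$. The norm conditions and (H1) are immediate.

In case (C), take $k=5$ and $r=2$. Let $P_z$ and $\chi$ be defined as in the proof of Proposition \ref{fast}. The two independence assumptions say that $P_z1=\chi(z)$ and $\pi P_z=\chi(z)\pi$ for all imaginary $z$. These properties pass to $\hat P_z=\E[P_z^{L_1}]$, with $\hat\chi(z)=\E[\chi(z)^{L_1}]$. So (H2) holds.

In every case $\hat B\leq CK$. We conclude that $\hat\sigma^2\leq C\hat B^2$ and that $W$ satisfies $\mathcal{C}(\hat a,\hat b,C\hat B)$, where $\hat a=\hat m\hat M$ and $\hat b^2=\hat\sigma^2\hat M$.

\medskip
\noindent\emph{The parameters.} Conditioning on the block lengths gives
\[
\hat m=m\,\E[L_1],\qquad\hat\sigma^2=\sigma^2\E[L_1]+m^2\Var(L_1).
\]
Since $|m|\leq B$, inequality (\ref{wald}) gives $|\hat a-a|\leq\hat B$. Moreover,
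\[
\sigma^2kt\leq2\hat\sigma^2\leq C\hat B^2,\qquad m^2\Var(L_1)\hat M\leq m^2kt\,\E[L_1]\hat M\leq\hat B|\hat a|.
\]
Using (\ref{wald}) again, we get $|\hat b^2-b^2|\leq C\hat B(\hat B+|a|)$. For $|z|\leq1/\hat B$, it follows that
\[
|\hat a-a||z|+|\hat b^2-b^2||z|^2\leq C\hat B|z|(1+|a||z|).
\]
We may therefore replace $(\hat a,\hat b)$ by $(a,b)$ on both sides of (\ref{cond}), at the cost of a larger universal constant. This completes the proof.
\end{proof}

\section{Asymmetric Laplace approximation}\label{sec4}

We apply Theorem \ref{main} to hitting times in Section \ref{sec4.1} and to geometric sums in Section \ref{sec4.2}. In Section \ref{sec4.3} we examine the dependence of the bounds on $\tau$ and $M$.

\subsection{Sums up to a hitting time}\label{sec4.1}

For a bounded measurable function $f:S\to\mathbb{R}$, let $\sigma_f^2=\lim_nn^{-1}\Var(\sum_{i=1}^nf(X_i))$.

\begin{corollary}\label{hit}
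Let $(X_n)$ be a stationary Markov chain with $\tau<\infty$. Let $\pi(A)>0$, $T=\inf\{n\geq1:X_n\in A\}$ and $M=\E[T]$.

\medskip
\noindent(i) For every bounded non-zero $f$, the sum $W=\sum_{n=1}^Tf(X_n)$ satisfies conclusions (i)--(iii) of Theorem \ref{main} with
\[
a=\pi(f)M,\qquad b^2=\sigma_f^2M,\qquad K=\|f\|_\infty\min\big\{t_*,\ \tau\log(2+M/\tau)\big\}.
\]
(ii) We have $\sup_{x\geq0}|\PP(T>x)-\e^{-x/M}|\leq C\tau/M$. If $M\geq C\tau$, then there is $\tilde M>0$ with $|\tilde M-M|\leq C\tau$ such that
\[
\sup_{x\geq0}\big|\e^{x/\tilde M}\,\PP(T>x)-1\big|\leq\frac{C\tau}{M}.
\]
\end{corollary}

\begin{remark}
For reversible chains in continuous time, the analogue of part (ii) is due to Aldous and Brown \cite{ab92}, with explicit constants. By Remark \ref{gap}, part (ii) gives the same order for non-reversible chains, in terms of the gap of \cite{chatterjee}.
\end{remark}

\begin{proof}
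Take $J_n=\I(X_n\in A)$. For (i), take $Y_n=Y_n'=f(X_n)$ and use case (A) or (B) of Theorem \ref{main}. For (ii), take $Y_n=Y_n'=1$ and use case (C). Here $a=M$ and $b=0$, so $s_+=M$ and $s_-=\tilde s_-=0$. Both $Z$ and $\tilde Z$ are then exponential, and we take $\tilde M=\tilde s_+$.
\end{proof}

\begin{remark}
Theorem \ref{main} also applies in continuous time. Consider a stationary right-continuous Markov process whose semigroup satisfies $\|P_t-\Pi\|_2\leq\e^{-\gamma t}$, as it does under a Poincar\'e inequality. Let $T_A$ be the entrance time of an open set $A$ with $\pi(A)>0$. Sampling at multiples of $1/\gamma$ gives a chain with $\tau=1$. Let $Y_n$ be the integral of a bounded function $f$ over the $n$th time interval, let $J_n$ record a visit to $A$ in that interval, and let $Y_n'$ be the integral up to the first such visit. Then $\int_0^{T_A}f(X_t)\dd t$ is a stopped Markov sum. Case (A) holds with $K\leq C\|f\|_\infty\gamma^{-1}\log(2+\gamma\E[T_A])$, whatever the dimension of the state space.
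\end{remark}

\subsection{Geometric random sums}\label{sec4.2}

We now return to the scaling of \cite[Section 4.2]{dgs}, with dependent summands.

\begin{corollary}\label{geom}
Let $(X_n)$ be a stationary Markov chain with $t_*<\infty$, and let $f$ be bounded, with $\pi(f)=0$ and $\sigma_f>0$. Let $N$ be independent of the chain, with $\PP(N=n)=p(1-p)^{n-1}$ for $n\geq1$. For $a\in\mathbb{R}$, put
\[
W=\sqrt{p}\sum_{n=1}^N\big(f(X_n)+\sqrt{p}\,a\big),\qquad K_p=t_*\sqrt{p}\,\big(\|f\|_\infty+\sqrt{p}\,|a|\big),
\]
and let $Z\sim\AL(0,a,\sigma_f)$.

\medskip
\noindent(i) We have $\dK(W,Z)\leq CK_p/(a^2+2\sigma_f^2)^{1/2}$ and $\dW(W,Z)\leq CK_p$.

\medskip
\noindent(ii) For all sufficiently small $p$, there is an asymmetric Laplace variable $\tilde Z$, with tail scales within $CK_p$ of those of $Z$, and a coupling such that $|W-\tilde Z|\leq CK_p$ almost surely.

\medskip
\noindent(iii) If we assume only that $\tau<\infty$, both statements hold with $\tau\log(2+1/(p\tau))$ in place of $t_*$.
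\end{corollary}

\begin{remark}
For i.i.d.\ summands, $P=\Pi$ and $t_*=1$. In that case a bounded coupling can also be deduced from the classical Wiener--Hopf factorisation and Lundberg's inequality, an argument that relies on independence.

If $W$ is a log-return, part (iii) of Theorem \ref{main} shows that the price ratio $\e^W$ obeys a double Pareto law over its whole range. For example, when $s_+\geq CK$,
\[
\PP(\e^W>y)=\big(1+O(K/s_+)\big)\,\frac{\tilde s_+}{\tilde s_++\tilde s_-}\,y^{-1/\tilde s_+}\qquad\text{for all }y\geq1.
\]
This allows the probability of a breakdown to depend on the state. It complements the results of \cite{bt22}, which concern the limit $y\to\infty$.
\end{remark}

\begin{proof}
Let the $J_n$ be independent $\mathrm{Bernoulli}(p)$ variables, independent of the chain, and take $Y_n=Y_n'=\sqrt{p}\,f(X_n)+pa$. Then $M=1/p$, $m=pa$ and $\sigma^2=p\sigma_f^2$. Apply case (B) of Theorem \ref{main}, or case (A) for part (iii). The tail scales of $Z$ are positive and do not depend on $p$, while $K_p\to0$ as $p\to0$. So the condition $\min(s_+,s_-)\geq CK_p$ holds for small $p$.
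\end{proof}

\subsection{Sharpness of the bounds}\label{sec4.3}

Our first example shows that the Kolmogorov bounds in cases (B) and (C) are attained up to a constant. The second shows that the logarithm in case (A) is needed, even for reversible chains and even if all three parameters of the approximating law may be chosen freely.

\begin{proposition}\label{sharp}
(i) For all $0<\beta\leq\alpha\leq1/2$, there is a two-state chain with a hitting time $T$ such that
\[
\frac{1}{4\alpha}\leq\tau\leq t_*\leq\frac{5}{\alpha},\qquad\frac{1}{2\beta}\leq M\leq\frac{2}{\beta},
\]
and $\dK(T,Z)\geq t_*/(40M)$ for every $Z$ with a continuous distribution.

\medskip
\noindent(ii) For every integer $k\geq400$, there is a stopped Markov sum over a finite reversible chain with $Y^*\leq2$, $\tau\leq C$, $2^{k-2}\leq M\leq k4^k$ and $s=k/100$, such that
\[
\dW(W,Z)\geq k/50,\qquad\dK(W,Z)\geq0.08
\]
for every asymmetric Laplace variable $Z$, whatever its three parameters. With $K$ as in case (A) and $B=2$, these distances are at least $cK$ and $cK/s$, respectively.
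\end{proposition}

\begin{proof}
(i) Let the chain move from $0$ to $1$ with probability $\beta$, and from $1$ to $0$ with probability $\alpha$. Let $A=\{1\}$. Then $P^n-\Pi=(1-\alpha-\beta)^n(I-\Pi)$. Hence $\|\bar P_n-\Pi\|_2\geq1-2\alpha n$, while the $L^1$ and $L^\infty$ norms are at most $2/(\alpha n)$. This gives the bounds on $\tau$ and $t_*$. The bounds on $M$ follow from $M=1+\pi(\{0\})/\beta$. Finally, $T$ has an atom
\[
\PP(T=1)=\frac{\beta}{\alpha+\beta}\geq\frac{\beta}{2\alpha}\geq\frac{t_*}{20M},
\]
and its Kolmogorov distance from a continuous law is at least half of this.

\medskip
\noindent(ii) Consider the Metropolis chain on $\{-k,\ldots,k\}$ for $\pi(x)\propto2^{-|x|}$. It makes each possible step away from $0$ with probability $1/4$, makes a step towards $0$ with probability $1/2$, and otherwise stays put. For $x\geq1$, the Cauchy--Schwarz inequality gives
\[
|h(x)-h(0)|^2\leq C2^{x/2}\sum_{i=1}^x2^{-i/2}|h(i)-h(i-1)|^2.
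\]
Multiply by $\pi(x)$ and sum, and do the same for $x\leq-1$. This bounds the variance of $h$ by $C$ times its Dirichlet form. So the spectral gap is at least $c$, and $\tau\leq C$.

Let $T=\inf\{n\geq1:|X_n|=k\}$. Then $\varepsilon\leq2^{1-k}$, so $M\geq2^{k-2}$ by Lemma \ref{basic}(ii). From any state, the chain visits $\{-k,k\}$ in the next $k$ steps with probability at least $4^{-k}$, so $M\leq k4^k$. Take
\[
Y_n=Y_n'=X_n-X_{n-1}+\frac{k}{100M}.
\]
Then $Y^*\leq2$, $a=k/100$ and $b=0$. Thus $s=k/100$ and $K\leq Ck$.

We have $W=X_T-X_0+kT/(100M)$, where $X_T$ is uniform on $\{-k,k\}$ by symmetry. Since $\E|X_0|\leq4$, it follows that $\E|W-X_T|\leq k/50$. For $j\in\{-1,0,1\}$, let $I_j=[jk-k/4,jk+k/4]$. Markov's inequality gives
\[
\PP(W\in I_{\pm1})\geq0.42,\qquad\PP(W\in I_0)\leq0.08.
\]
Every asymmetric Laplace law, degenerate or not, is log-concave, and therefore
\begin{equation}\label{logconc}
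\PP(Z\in I_0)\geq\min\big\{\PP(Z\in I_{-1}),\PP(Z\in I_1)\big\}.
\end{equation}
Hence $0.08+2\dK(W,Z)\geq0.42-2\dK(W,Z)$, which gives the Kolmogorov bound. If $\dW(W,Z)<k/50$, then some coupling has $\E|Z-X_T|\leq k/25$. Markov's inequality then gives $\PP(Z\in I_{\pm1})\geq0.34$ and $\PP(Z\in I_0)\leq0.16$, which contradicts (\ref{logconc}).
\end{proof}

\end{document}
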